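# Gradient and Hessian Models from Ill-Poised Designs and Nonsmooth Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimates of the derivatives of $f(x)=\mathbb E F(x,\zeta)$ that use only values of $F$, with one sample shared by all design points. For the gradient, we assume that the sample averages converge in the Lipschitz norm. We then give a condition on the design points and sample sizes that is necessary and sufficient for a consistent estimate to exist. For the gradient and Hessian together, we assume that $f$ is twice continuously differentiable, that $F$ has a deterministic Lipschitz constant, and that its mean absolute linearization error is quadratic. The sample functions may be nonsmooth. For designs with a bounded number of polynomially separated points and a common large sample size $N$, we determine the minimax error, uniform in $x$, up to a constant factor. No poisedness is assumed. On a well-poised design of radius $\delta$, the sampling part of this error has order $\min\{1,\sqrt{\log N/(N\delta)}\}$.

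## 1 Introduction and Review of Related Literature

This article concerns the models used by derivative free algorithms for the problem

$$\min_{x\in\mathcal X}\ \{f(x):=\mathbb E[F(x,\zeta)]\}.\tag{P}$$

Here $\mathcal X\subset\mathbb R^l$ is a compact convex set with more than one point, and $F(x,\cdot)$ is integrable for each $x\in\mathbb R^l$. A single i.i.d. sequence $\zeta^1,\zeta^2,\dots$ is drawn, and we write

$$\hat f(x,N):=\frac1N\sum_{j=1}^N F(x,\zeta^j).$$

A *design* is a finite set $S\subset\mathbb R^l$ containing $0$. At an iterate $x$, an algorithm observes values $F(x+y,\zeta^j)$ for $y\in S$ and estimates $\nabla f(x)$ and $\nabla^2f(x)$. Three features make this difficult.

- The iterate depends on the sample, so error bounds have to hold uniformly in $x$.
- Design points inherited from earlier iterations may be badly placed.
- The sample functions may have kinks even though $f$ is smooth.

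Our starting point is the manuscript [S], which fits a quadratic by weighted least squares. Its Theorem 3.2 proves consistency of the fitted gradient under the following assumption.

**A 1.** The function $f$ is continuously differentiable. Almost surely, on every compact set, the supremum norm and the Lipschitz constant of $\hat f(\cdot,N)-f$ tend to zero.

That theorem also requires a bounded condition number for the design points in a shrinking ball, growing sample sizes at those points, negligible weight on the other points, and bounded model Hessians. Theorem 3.7 of [S] treats the Hessian. It requires a similar condition number bound, and sample averages whose *gradients* converge in the Lipschitz norm. The last requirement excludes the example that motivates [S].

**Example 1.1.** Up to a linear term and a constant factor, the news-vendor objective is $F(x,\zeta)=\max\{x-\zeta,0\}$. If the demand $\zeta\ge0$ has a bounded continuous density, then $f''$ equals that density. However, no sample average is differentiable.

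For Hessians we use the following assumption, which covers this example (see Section 3.1).

**A 2.** The function $f$ is twice continuously differentiable. There are constants $K,L>0$ such that every $F(\cdot,\zeta)$ is $K$-Lipschitz, and for each $x$ there is a random vector $G(x,\zeta)$ with $\|G(x,\zeta)\|\le K$ and

$$\mathbb E\,\big|F(x+y,\zeta)-F(x,\zeta)-G(x,\zeta)^Ty\big|\le L\|y\|^2\quad\text{for all }y.\tag{1}$$

The vector $G$ appears only in the analysis. Our results are as follows.

- Under A 1, Theorem 3.1 replaces the sufficient conditions of [S, Theorem 3.2] by a weaker one, using a different fit. When this condition fails for a prescribed sequence of designs, no method is consistent for all such problems.
- Under A 2, Theorem 3.3 gives matching upper and lower bounds for the gradient and Hessian *on each individual design*, in terms of a computable number $\Gamma$. We assume a common sample size $N$, at most $M$ points, and mutual distances of at least $N^{-a}$, with $M$ and $a$ fixed. The lower bound is a minimax bound for large $N$. Corollary 3.8 deduces a necessary and sufficient condition for consistency.
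- Theorem 3.12 shows that the fit of [S] itself remains consistent under A 2 if $N\delta/\log N\to\infty$, where $\delta$ is the design radius. It keeps the design assumptions of [S] and requires nonzero perturbations to have length at least $N^{-a}$. Example 3.2 shows that the growth condition cannot be weakened.

Assumption A 2 needs a deterministic Lipschitz constant, so it does not contain the smoothness assumption of [S, Theorem 3.7]. Our constants depend on $l$ and may grow exponentially, or faster, with $M$.

Let us compare these results with earlier work, beginning with the geometry. Error bounds for regression models are usually stated in terms of poisedness [3, 5]. In finite element theory, the maximum angle condition [1] and Jamet's condition [12] are known to allow linear interpolation on some degenerate simplices; see also [13]. On a simplex, the quantity $\sigma$ below is the cosine of Jamet's angle, and the sufficiency part of Theorem 3.1 adapts that idea. Its new part is necessity for all methods, with distant points and unequal sample sizes allowed. Attaching an unknown gradient to each point and comparing pairs comes from extension theory [21, 8, 14], and it has been used for noisy regression in [9]. The general link between optimal recovery and minimax estimation is developed in [6].

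Next we consider sampling. Tian and Royset [20] give broad sufficient conditions for the convergence in A 1. The trust region analyses [10, 7] use common random numbers within an iteration and concern first order accuracy. The classical condition for a numerical Hessian of a nonsmooth objective is $N\delta^2\to\infty$ [16, Theorem 7.4], and [11] studies weaker step size conditions for finite difference formulas. In Example 1.1 a central second difference is a kernel density estimate, for which the rate $\sqrt{\log N/(N\delta)}$ is classical [18].

The closest recent result is that of Chen, Fu, Tu and Zhang [4]. For convex residual losses and maxima of random affine functions in fixed dimension, they bound the sampling error of subgradient increments at distance $d$ by a multiple of $\sqrt{\eta d}+\eta$, where $\eta=\log N/N$. They also show that the scale $\eta$ is necessary up to a logarithm. For their classes, this bound would yield a result like Theorem 3.12. Theorem 3.3 goes further: it needs no such structure, it removes the additive term $\eta$ at short distances, and its lower bound holds for every method and design and includes the logarithm. The proofs use two standard tools, the median of means [15] and the $\chi^2$ bound for a mixture of alternatives [19].

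## 2 A Class of Models Based on Pairs of Design Points

We use the Euclidean norm for vectors and the Frobenius norm for matrices, and we set $\|(g,A)\|^2=\|g\|^2+\|A\|^2$. The closed ball of radius $r$ about the origin is $B(r)$. We fix a $C^\infty$ function $\chi:\mathbb R^l\to[0,1]$ that equals $1$ on $B(1/2)$, is supported in the open unit ball, and satisfies $\|\nabla\chi\|\le3$.

A *rule* is any measurable function of $x$ and the individual observations $F(x+y,\zeta^j)$. It may depend on the design and the sample sizes.

We start with the gradient. At iteration $n$, let $x_n\in\mathcal X$ be the iterate and $S_n$ the design. The first $N_n(y)$ replications are observed at $x_n+y$. As in [S], the center has the largest sample size. Define

$$S_n(r):=\{y\in S_n:\|y\|\le r,\ N_n(y)\ge1/r\},\qquad \sigma(S):=\min_{\|v\|=1}\ \max_{y\ne y'\in S}\frac{|v^T(y'-y)|}{\|y'-y\|},$$

with $\sigma=0$ for sets of fewer than two points. Since $\sigma$ is monotone under inclusion, the following limit exists:

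$$\sigma_*:=\lim_{r\downarrow0}\ \liminf_{n\to\infty}\sigma(S_n(r)).$$

**Algorithm 1.** Let $\mu>0$ be given.

**Step 1:** Find the smallest $r_n\in(0,1]$ with $\sigma(S_n(r_n))\ge\mu$. If there is none, return $0$.

**Step 2:** Let $N$ be the smallest sample size in $S_n(r_n)$, and set $\phi(y)=\hat f(x_n+y,N)$ on that set. This needs no new evaluation of $F$.

**Step 3:** Return a minimizer $g$ of

$$\max_{y\ne y'\in S_n(r_n)}\frac{|\phi(y')-\phi(y)-g^T(y'-y)|}{\|y'-y\|}.$$

For the Hessian we use a common sample size $N\ge3$, as does [S, Theorem 3.7]. A parameter $t>0$ represents the variation of $\nabla^2f$ across the design. Set

$$\eta:=\frac{\log N}{N},\qquad \omega(d):=td+\min\{d,\sqrt{\eta d}\}.$$

The function $\omega$ is increasing, and $\omega(d)/d$ is nonincreasing.

Consider values $\phi(y)$, vectors $g=(g_y)_{y\in S}$ and a symmetric matrix $A$. For a pair of design points at distance $d=\|y'-y\|>0$, define

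$$R_{yy'}(\phi,g,A):=\left(g_{y'}-g_y-A(y'-y),\ \ \frac{\phi(y')-\phi(y)-\frac12(g_y+g_{y'})^T(y'-y)}{d}\right).$$

This residual is linear in $(\phi,g,A)$. It vanishes for the values, gradients and Hessian of a quadratic. Summing over unordered pairs, let

$$J(\phi,g,A)^2:=\sum_{\{y,y'\}}\frac{\|R_{yy'}(\phi,g,A)\|^2}{\omega(\|y'-y\|)^2}.$$

**Algorithm 2.** Let $x$, $S$, $N$ and $t$ be given.

**Step 1:** Form $\nu=\lceil\log N\rceil$ disjoint blocks of $m=\lfloor N/\nu\rfloor$ replications each.

**Step 2:** For each block, let $\phi(y)$ be the block average of $F(x+y,\zeta^j)$. Minimize $J(\phi,g,A)$ over $(g,A)$, and keep $(g_0,A)$.

**Step 3:** Return the entrywise median $(\hat g,\hat H)$ of the $\nu$ results.

Step 2 is a linear least squares problem. We measure the quality of the design by

$$\Gamma=\Gamma(S,N,t):=\sup\{\|(g_0,A)\|:J(0,g,A)\le1\}\in(0,\infty].$$

To compute it, minimize $J(0,g,A)^2$ over the vectors $g_y$ with $y\ne0$. The result is a quadratic form in $(g_0,A)$ whose smallest eigenvalue is $\Gamma^{-2}$.

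## 3 The Accuracy of the Model Function

We first settle when the gradient can be recovered.

**Theorem 3.1.**

1. Let A 1 hold. Almost surely, for all sequences of iterates, designs and sample sizes with $\sigma_*>\mu$, the error of Algorithm 1 as an estimate of $\nabla f(x_n)$ tends to zero. These sequences may depend on the sample.
2. Let the sequences be deterministic, with $\sigma_*=0$. For every sequence of rules there is a problem that satisfies A 1, has $C^\infty$ sample functions, and on which the gradient error does not tend to zero in probability.

**Note:** The assumptions of [S, Theorem 3.2] imply $\sigma_*>0$. Indeed, suppose that $\sum w_yyy^T$, summed over the inner design points, has condition number at most $\kappa$. For a unit vector $v$ we get $\sum w_y(v^Ty)^2\ge\sum w_y\|y\|^2/(l\kappa)$. The inner points eventually lie in each $S_n(r)$, so $\sigma_*\ge(l\kappa)^{-1/2}$. The converse fails. The planar design $\{0,\delta_ne_1,\delta_n(e_1+e_2/n)\}$ has $\sigma\ge1/\sqrt2$, while its condition number is at least $n^2$ for all weights.

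The second assertion rests on the following lemma. Write $\|\psi\|_{C^1}=\sup|\psi|+\sup\|\nabla\psi\|$.

**Lemma 3.2.** Let $\sigma_*=0$ and $\varepsilon>0$. There are $r\in(0,1]$, a unit vector $v$, a compactly supported $C^\infty$ function $\varphi$, and an infinite set of indices $n$ with the following properties. For each such $n$ we have $\nabla\varphi(x_n)=v$, and some $C^\infty$ function $\psi$ with $\|\psi\|_{C^1}\le8\varepsilon$ agrees with $\varphi$ on

$$E_n:=\{x_n+y:y\in S_n,\ N_n(y)\ge1/r\}.$$

**Proof.** For some $r\le 1$ and infinitely many $n$, there is a unit vector $v_n$ with $|v_n^T(y-y')|\le\varepsilon\|y-y'\|$ on $S_n(r)$. Pass to a subsequence along which $v_n\to v$ and $x_n\to x^*$. Then

$$\varphi_n(z):=v_n^T(z-x_n)\,\chi\Big(\frac{z-x_n}r\Big)\quad\text{converges in }\|\cdot\|_{C^1}\text{ to}\quad\varphi(z):=v^T(z-x^*)\,\chi\Big(\frac{z-x^*}r\Big),$$

and $\nabla\varphi(x_n)=v$ for large $n$.

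If $E_n$ is empty, take $\psi=0$. Otherwise $0\in S_n(r)$, so $|v_n^Ty|\le\varepsilon r$ on $S_n(r)$ and $|\varphi_n|\le\varepsilon$ on $E_n$. Take $x_n+y,\,x_n+y'\in E_n$ with $\|y\|\le r$. Then

$$|\varphi_n(x_n+y)-\varphi_n(x_n+y')|\le|v_n^T(y-y')|\,\chi(y'/r)+|v_n^Ty|\,|\chi(y/r)-\chi(y'/r)|\le4\varepsilon\|y-y'\|,$$

because the first term vanishes unless $y'\in S_n(r)$. If both $y$ and $y'$ lie outside $B(r)$, both values are zero.

Hence, for large $n$, the restriction of $\varphi$ to $E_n$ is $5\varepsilon$-Lipschitz and bounded by $2\varepsilon$. McShane's extension theorem and truncation extend it to $\mathbb R^l$ with the same bounds, and mollification preserves them. Correct the finitely many values on $E_n$ by multiples of fixed smooth functions with disjoint supports. The corrections tend to zero in $\|\cdot\|_{C^1}$ with the mollification radius, which gives $\psi$. ∎

**Proof of Theorem 3.1:** For the first assertion, $\sigma_*>\mu$ gives $r_n\to0$, and the sample size in Step 2 is at least $1/r_n$. By A 1 and the uniform continuity of $\nabla f$ on $\mathcal X+B(1)$, the objective in Step 3 has a value $\varepsilon_n\to0$ at $\nabla f(x_n)$. Its value at the minimizer $g$ is no larger. The triangle inequality and the definition of $\sigma$ give $\mu\|g-\nabla f(x_n)\|\le2\varepsilon_n$.

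For the second assertion, consider problems with $C^\infty$ sample functions and $\mathbb E\|F(\cdot,\zeta)\|_{C^1}<\infty$. They satisfy A 1, by the uniform law of large numbers for the continuous, integrably bounded functions $F$ and $\nabla_xF$. Suppose that the rules are consistent on all of them.

Let $\zeta=(\xi_1,\xi_2,\dots)$ have independent Bernoulli entries. We choose their means $\pi_k$, indices $n_k$ and functions $\psi_k$ inductively. At stage $k$, Lemma 3.2 with $\varepsilon=2^{-k}$ gives $r$, $v$ and $\varphi$. Choose $\pi_k>0$ such that

$$\pi_k\max\{1/r,N_{n_1}(0),\dots,N_{n_{k-1}}(0)\}\le2^{-k},$$

and consider the problem

$$\tilde F_k:=\sum_{i<k}\frac{\xi_i}{\pi_i}\psi_i+\frac{\xi_k}{\pi_k}\varphi.$$

By consistency, the infinite set in the lemma contains an index $n_k>n_{k-1}$ at which the error on this problem is at most $1/4$ with probability at least $1-2^{-k}$. Let $\psi_k$ be the function that the lemma gives for $n_k$.

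Now set $F=\sum_i\xi_i\psi_i/\pi_i$. The sum is almost surely finite, and $\mathbb E\|F\|_{C^1}\le8$. At iteration $n_k$, the observations from $F$ and $\tilde F_k$ can differ only in two cases:

- $\xi_k=1$ in one of the first $\lfloor1/r\rfloor$ replications, with $r$ from stage $k$;
- $\xi_i=1$ for some $i>k$ in one of the first $N_{n_k}(0)$ replications.

Each case has probability at most $2^{-k}$. The true gradients of the two problems at $x_{n_k}$ differ by at least $1-\sum_{i\ge k}8\cdot2^{-i}$. Thus, for $k\ge6$, the error on $F$ is at least $1/2$ with probability at least $1-3\cdot2^{-k}$. This is a contradiction. ∎

We turn to our main result. Define

$$\tau(\delta):=\sup\{\|\nabla^2f(x+y)-\nabla^2f(x)\|:x\in\mathcal X,\ \|y\|\le\delta\}.$$

Let $\mathcal P(t)$ be the class of problems that satisfy A 2 with $K=L=1$ and

$$\|\nabla^2f(x)-\nabla^2f(x')\|\le t+\|x-x'\|\quad\text{for all }x,x'.$$

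From now on, the *error* of an estimate $(\hat g,\hat H)$ at $x$ is $\|(\hat g-\nabla f(x),\hat H-\nabla^2f(x))\|$.

**Theorem 3.3.** Fix $M\ge2$ and $a\ge1$, and consider designs that satisfy the following assumption.

**A 3.** We have $S\subset B(\delta)$ with $\delta\le1/2$, and $2\le|S|\le M$. Distinct points of $S$ are at least $N^{-a}$ apart.

There are positive constants $C,c,N_0$, depending only on $l,M,a$ and $\mathcal X$, for which the following hold.

1. Let A 2 hold and let $N\ge3$. With probability at least $1-N^{-2}$, the error of Algorithm 2 is at most
$$C\Big(K+L+\frac{\tau(\delta)}t\Big)\,\Gamma(S,N,t),\tag{2}$$
simultaneously for all $x\in\mathcal X$, all $t>0$, and all $S$ and $\delta$ satisfying A 3.
2. Let $N\ge N_0$, let A 3 hold, and let $\delta\le t\le1$. There is a finite family of problems in $\mathcal P(t)$ with the following property. For every rule there is a member of the family on which, with probability at least $1/3$, the error at some $x\in\mathcal X$ is at least
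$$c\min\{1,\Gamma(S,N,t)\}.$$

On $\mathcal P(t)$ with $t\ge\delta$, the bound (2) is at most $4C\Gamma$. The rule that returns zero has bounded error on this class. Therefore **the minimax error has order $\min\{1,\Gamma\}$**. Also, by the Borel–Cantelli lemma, (2) holds almost surely for all large $N$, so it applies to iterates, designs and sample sizes chosen adaptively.

We prove four lemmas first. The letters $C$ and $c$ denote constants that may change from line to line.

**Lemma 3.4.** Let $S\subset B(\delta)$ with $\delta\le1/2$ and $|S|\le M$.

1. If $\Gamma<\infty$ and $(g^*,A^*)$ minimizes $J(\phi,\cdot,\cdot)$, then $\|(g_0^*-g_0,A^*-A)\|\le2\Gamma J(\phi,g,A)$ for every $(g,A)$.
2. We have $\Gamma\ge\omega(\delta)/(2M\delta)\ge\sqrt\eta/(2M)$.

**Proof.** Since $J$ is a seminorm, $J(0,g^*-g,A^*-A)\le2J(\phi,g,A)$. This gives the first assertion. For the second, take $g=0$ and $\|A\|=1$. Each pair has $\|R_{yy'}\|/\omega(d)\le d/\omega(d)\le2\delta/\omega(\delta)$. Hence $J(0,0,A)\le2M\delta/\omega(\delta)$. Finally, $\omega(\delta)/\delta\ge\min\{1,\sqrt{\eta/\delta}\}\ge\sqrt\eta$. ∎

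For $z\ne z'$ and $d=\|z'-z\|$, define the random vector

$$V(z,z'):=\left(G(z')-G(z),\ \ \frac{F(z')-F(z)-\frac12(G(z)+G(z'))^T(z'-z)}d\right),$$

where $\zeta$ is suppressed. A bar denotes the average over one block.

**Lemma 3.5.** Under A 2 we have $\mathbb EG(z)=\nabla f(z)$, and

$$\mathbb E\|\bar G(z)-\nabla f(z)\|\le2K\sqrt\eta,\qquad\mathbb E\|\bar V-\mathbb EV\|\le C(K+L)\min\{d,\sqrt{\eta d}\}.\tag{3}$$

**Proof.** The identity follows from (1). Since $m\ge1/(4\eta)$, a variance computation gives the first bound.

Let $D(z,z')=F(z')-F(z)-G(z)^T(z'-z)$. The last entry of $V$ equals $(D(z,z')-D(z',z))/(2d)$, so its mean absolute value is at most $Ld$. For any $y$,

$$(G(z')-G(z))^Ty=D(z,z'+y)-D(z,z')-D(z',z'+y).$$

Taking $y=de_i$ shows that every other entry of $V$ has mean absolute value at most $6Ld$. Thus $\mathbb E\|V\|\le7lLd$. Since $\|V\|\le4K$, we also get $\mathbb E\|V\|^2\le28\,lKLd$. Therefore

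$$\mathbb E\|\bar V-\mathbb EV\|\le\min\big\{14\,lLd,\ \sqrt{28\,lKLd/m}\big\}.\qquad∎$$

The next two lemmas serve the lower bound. A *bump of radius $r$ and size $C_0$* is a $C^\infty$ function $b$, supported in a ball of radius $r$, with

$$\|\nabla b\|\le C_0\,\omega(r),\qquad\|\nabla^2b\|\le C_0\,\omega(r)/r.$$

Use the first bound at distances above $r$ and the second at distances below $r$. The monotonicity properties of $\omega$ then give

$$\|\nabla b(z)-\nabla b(z')\|\le2C_0\,\omega(\|z-z'\|).\tag{4}$$

**Lemma 3.6.** Let $S\subset B(\delta)$, $|S|\le M$ and $J(0,g,A)\le1$. Set $q(y)=g_0^Ty+\frac12y^TAy$. There are fewer than $M$ bumps $b_k$, with radii at most $\delta$ and size depending only on $l$ and $M$, such that $q+\sum_kb_k$ vanishes on $S$.

**Proof.** List the points as $y_0=0,y_1,y_2,\dots$. We construct $P_k=q+b_1+\dots+b_k$ such that $P_k(y_i)=0$ and $\nabla P_k(y_i)=g_{y_i}$ for $i\le k$. The function $P_0=q$ has this property.

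Given $P_{k-1}$, let $y$ be an earlier point nearest to $y_k$. Set $\Delta=y_k-y$ and $r=\|\Delta\|\le\|y_k\|\le\delta$. By (4),

$$\nabla P_{k-1}(y+s\Delta)=g_y+sA\Delta+O(\omega(r))\quad\text{for }0\le s\le1.$$

The inequality $J(0,g,A)\le1$ gives

$$g_{y_k}=g_y+A\Delta+O(\omega(r)),\qquad(g_y+g_{y_k})^T\Delta=O(r\omega(r)).$$

Hence $\beta:=g_{y_k}-\nabla P_{k-1}(y_k)=O(\omega(r))$. Integrating along the segment, we get

$$\alpha:=-P_{k-1}(y_k)=-(g_y+\tfrac12A\Delta)^T\Delta+O(r\omega(r))=O(r\omega(r)).$$

Define $b_k(z)=(\alpha+\beta^T(z-y_k))\,\chi((z-y_k)/r)$. This is a bump of radius $r$. It vanishes near every earlier point, and it corrects the value and gradient at $y_k$. There are fewer than $M$ steps, so all constants depend only on $l$ and $M$. ∎

We now show that the sample cannot distinguish such bumps from noise.

**Lemma 3.7.** Let $\delta\le1/2$ and $\delta\le t\le1$, and let $S\subset B(\delta)$ be a design with any number of points. Let $q(y)=g_0^Ty+\frac12y^TAy$ with $\rho:=\|(g_0,A)\|\le1$. Suppose that $q+\sum_kb_k$ vanishes on $S$, where the sum has at most $M$ bumps of size $C_0$ and radii $r_k\le2\delta$. Then the conclusion of Theorem 3.3(2) holds with the bound $c\rho$, where $c$ and $N_0$ depend only on $l,M,C_0$ and $\mathcal X$.

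**Proof.** Set $\varepsilon_k=\min\{1,\sqrt{\eta/r_k}\}$, so that $\omega(r_k)=r_k(t+\varepsilon_k)$. Let $u$ be the sum of the bumps with $\varepsilon_k\le t$. Then $\|(\nabla u,\nabla^2u)\|\le C_1t$ everywhere, with $C_1=4MC_0$.

Suppose first that $\rho<2C_1t$. Fix $x\in\mathcal X$, and take $r\le1$ smaller than the length of every nonzero point of $S$. For a small constant $\lambda$, the two deterministic functions

$$0\qquad\text{and}\qquad\lambda t\,(z_1-x_1)^2\chi((z-x)/r)$$

belong to $\mathcal P(t)$. They give the same observations at $x$, and their Hessians at $x$ differ by $2\lambda t$. On one of them the error is at least $\lambda t\ge c\rho$.

Now suppose that $\rho\ge2C_1t$. Let $\mathcal K=\{k:\varepsilon_k>t\}$, and set $\pi_k=\max\{r_k,\eta\}$ for $k\in\mathcal K$. For these indices $r_kt^2<\eta$ and $r_k\le2t$, so $r_k^3\le4\eta$. It follows that

$$r_k\le\pi_k\le2\eta^{1/3},\qquad\pi_k\varepsilon_k^2=\eta,\qquad\|\nabla b_k\|\le2C_0\pi_k\varepsilon_k,\qquad\|\nabla^2b_k\|\le2C_0\varepsilon_k.\tag{5}$$

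Take $I=\lceil N^{1/4}\rceil$ equally spaced points $x^1,\dots,x^I$ on a fixed segment in $\mathcal X$. For large $N$, (5) gives $I\sum_{k\in\mathcal K}\pi_k<1$. It also shows that, for each $k\in\mathcal K$, the translates $b_k(\cdot-x^i)$ have disjoint supports.

*The problems.* The sample space consists of the symbols $(i,k,\pm)$, for $i\le I$ and $k\in\mathcal K$, and one more symbol $*$. The law $Q_0$ gives mass $\pi_k/2$ to each $(i,k,\pm)$ and the remaining mass to $*$. Let $\theta=(8M)^{-1/2}$. The law $Q_i$ differs from $Q_0$ only on symbols with first entry $i$, where

$$Q_i(i,k,\pm)=\tfrac12\pi_k(1\pm\theta\varepsilon_k).$$

Define

$$F_0(z,*)=0,\qquad F_0(z,(i,k,\pm))=\pm\frac{b_k(z-x^i)}{\pi_k\varepsilon_k}.$$

Let $\tilde q=q\,\chi(\cdot/2)$ and $\Phi=\tilde q+u+\sum_{k\in\mathcal K}b_k$, so that $\Phi=0$ on $S$. Problem $0$ has integrand $\lambda F_0$ and law $Q_0$. Problem $i$ has integrand $\lambda(F_0-\theta\Phi(\cdot-x^i))$ and law $Q_i$. Their objectives are

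$$f_0=0,\qquad f_i=-\lambda\theta\,(\tilde q+u)(\cdot-x^i).$$

By (5), $\|\nabla F_0\|\le2C_0$. By the disjointness of the supports, $\mathbb E\|\nabla^2F_0(z,\zeta)\|\le2MC_0$ for every $z$, under each of the laws. The first two derivatives of $\Phi$ and the third derivatives of $\tilde q$ are bounded by constants. Taylor's formula now gives (1), with $G$ the gradient of the integrand. Since $\|\nabla^2u\|\le C_1t$, all the problems belong to $\mathcal P(t)$ when $\lambda$ is a small enough constant.

*Reduction to a test.* At $x^i$, the pair $(\nabla f_i,\nabla^2f_i)$ has norm at least $\lambda\theta(\rho-C_1t)\ge\lambda\theta\rho/2$. Fix a rule. Let $\mathcal A$ be the set of samples for which the rule, given the observations from $\lambda F_0$, returns an estimate of norm at least $\lambda\theta\rho/4$ at some $x^i$.

On $\mathcal A$, the rule has an error of at least $\lambda\theta\rho/4$ for problem $0$. Since $\Phi=0$ on $S$, problems $0$ and $i$ produce the same observations at $x^i$ from a given sample. So off $\mathcal A$, the rule has an error of at least $\lambda\theta\rho/4$ for problem $i$.

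*The test is unreliable.* Write $dQ_i/dQ_0=1+s_i$. Under $Q_0$, the functions $s_i$ have mean zero and disjoint supports, and $\mathbb Es_i^2\le\theta^2M\eta=\eta/8$ by (5). The mixture $\bar Q=I^{-1}\sum_iQ_i^N$ therefore satisfies

$$\mathbb E_{Q_0^N}\Big(\frac{d\bar Q}{dQ_0^N}-1\Big)^2\le\frac{(1+\eta/8)^N-1}I\le N^{-1/8}.$$

For large $N$, the total variation distance between $\bar Q$ and $Q_0^N$ is at most $1/3$. Thus $Q_0^N(\mathcal A)+\bar Q(\mathcal A^c)\ge2/3$. Either $Q_0^N(\mathcal A)\ge1/3$, or $Q_i^N(\mathcal A^c)\ge1/3$ for some $i$. ∎

**Proof of Theorem 3.3:** For the second assertion, choose $(g,A)$ with $J(0,g,A)\le1$ and $\|(g_0,A)\|=\frac12\min\{1,\Gamma\}$. Then apply Lemmas 3.6 and 3.7.

For the first assertion, take an $h$-net of $\mathcal X+B(1)$ with $h=N^{-2a-1}/4$ and at most $CN^{(2a+1)l}$ points. Attach a test to each net point and to each pair of distinct net points. A block fails a test if the corresponding norm in (3) exceeds $\Lambda$ times the bound given there.

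By Markov's inequality, a block fails a given test with probability at most $1/\Lambda$. The blocks are independent. So the probability that at least $\nu/(2M^2)$ of them fail the test is at most

$$\big(2\Lambda^{-1/(2M^2)}\big)^{\nu}.$$

There are polynomially many tests, and $\nu\ge\log N$. Hence, for a large constant $\Lambda$, with probability at least $1-N^{-2}$ every test is failed by fewer than $\nu/(2M^2)$ blocks. We work on this event.

Fix $x,S,\delta$ and $t$, with $\Gamma<\infty$. For $y\in S$, let $z_y$ be a net point within distance $h$ of $x+y$. These points are distinct, and they involve at most $M^2$ tests. Thus more than half of the blocks pass all of these tests. Consider such a block, and set

$$e=\bar F-f,\qquad\gamma_y=\bar G(z_y)-\nabla f(z_y).$$

The function $e$ is $2K$-Lipschitz, and $\|\gamma_y\|\le2K$.

Take a pair $y,y'$ at distance $d\in[N^{-a},1]$, and let $\tilde d=\|z_{y'}-z_y\|\le2d$. At $(z_y,z_{y'})$ we have

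$$\bar V-\mathbb EV=\left(\gamma_{y'}-\gamma_y,\ \frac{e(z_{y'})-e(z_y)-\frac12(\gamma_y+\gamma_{y'})^T(z_{y'}-z_y)}{\tilde d}\right).$$

Replacing $z_y,z_{y'}$ by $x+y,x+y'$, with $\gamma$ fixed, changes the numerator by at most $8Kh$. Also $h/d\le d/N\le\min\{d,\sqrt{\eta d}\}$. Therefore

$$\|R_{yy'}(e(x+\cdot),\gamma,0)\|\le2\|\bar V-\mathbb EV\|+8Kh/d\le C(K+L)\,\omega(d).$$

Next, subtract from $f$ its second order Taylor polynomial at $x$, which has zero residual. The Hessian of the difference is bounded by $\tau(\delta)$ on $x+B(\delta)$, so

$$\|R_{yy'}(f(x+\cdot),\nabla f(x+\cdot),\nabla^2f(x))\|\le2\tau(\delta)d\le\frac{2\tau(\delta)}t\,\omega(d).\tag{6}$$

Add these two bounds, and apply Lemma 3.4(1) with $g_y=\nabla f(x+y)+\gamma_y$ and $A=\nabla^2f(x)$. The error of the block estimate is at most

$$C\big(K+L+\tau(\delta)/t\big)\Gamma+\|\gamma_0\|.$$

By Lemma 3.4(2), $\|\gamma_0\|\le2\Lambda K\sqrt\eta\le CK\Gamma$. More than half of the blocks thus satisfy (2). Each entry of the median satisfies the same bound, and (2) follows after enlarging $C$. ∎

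**Corollary 3.8.** Let $S_n$, $N_n\to\infty$ and $\delta_n\to0$ be deterministic and satisfy A 3. The following are equivalent.

1. $\Gamma(S_n,N_n,t_n)\to0$ for every positive sequence $t_n\to0$.
2. Consider any family of problems that satisfy A 2 with common constants and whose Hessians are equicontinuous on $\mathcal X+B(1)$. Then there are rules whose largest error over $\mathcal X$ tends to zero in outer probability, uniformly over the family.

**Proof.** If the first statement holds, apply (2) with $t_n=\delta_n+\sup\tau(\delta_n)$, where the supremum is over the family.

Suppose that it fails for some $t_n\to0$. Since $\Gamma$ is nondecreasing in $t$, we may assume that $\delta_n\le t_n\le1$ for large $n$. Take the union over large $n$ of the finite families in Theorem 3.3(2). For each $\varepsilon>0$, all but finitely many of its members belong to $\mathcal P(\varepsilon)$. So its Hessians are equicontinuous on $\mathcal X+B(1)$, and it violates the second statement. ∎

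### 3.1 Smoothness of $F$ in the Mean

Convexity allows (1) to be read off from the expected objective. Related uses of the sign of the linearization error are familiar in convex M-estimation [17].

**Lemma 3.9.** Suppose that every $F(\cdot,\zeta)$ is $K$-Lipschitz, that $F(\cdot,\zeta)+\frac\rho2\|\cdot\|^2$ is convex for some constant $\rho\ge0$, and that $\nabla f$ is $L_0$-Lipschitz. Then (1) holds with $L=L_0/2+\rho$.

**Proof.** Let $G(x,\zeta)$ be a measurable subgradient. It has norm at most $K$, and the linearization error $D$ in (1) satisfies $D\ge-\rho\|y\|^2/2$. Taking expectations and letting $y\to0$ gives $\mathbb EG(x,\zeta)=\nabla f(x)$. Hence

$$\mathbb E|D|\le\mathbb ED+\rho\|y\|^2\le(L_0/2+\rho)\|y\|^2.\qquad∎$$

By Taylor's formula, (1) also holds if $\nabla_xF(\cdot,\zeta)$ has an integrable Lipschitz constant. It is preserved by sums and differences of integrands.

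### 3.2 Choosing the Design Points, Sample Sizes and Weights

#### 3.2.1 Design points

Let $p=l(l+3)/2$, and define

$$Z(y):=\big(y/\delta,\ yy^T/(\sqrt2\,\delta^2)\big).$$

In orthonormal coordinates, this is the scaled regression vector of [S] in $\mathbb R^p$. We call $S\subset B(\delta)$ *$\kappa$-poised* if $\sum_yw_yZ(y)Z(y)^T$ has condition number at most $\kappa$ for some positive weights. This is the requirement that [S, Theorem 3.7] places on its inner points.

**Lemma 3.10.** If $S$ is $\kappa$-poised and $\delta\le1/2$, then $\Gamma\le3\sqrt{p\kappa}\ \omega(\delta)/\delta$.

**Proof.** Let $J(0,g,A)\le1$ and $\beta=(\delta g_0,\delta^2A/\sqrt2)$. The pair $\{0,y\}$ gives

$$|\beta^TZ(y)|=|g_0^Ty+\tfrac12y^TAy|\le2\|y\|\,\omega(\|y\|)\le2\delta\,\omega(\delta)\|Z(y)\|.$$

Square this and sum with the weights. The trace of the weighted matrix is at most $p\kappa$ times its smallest eigenvalue, so $\|\beta\|\le2\sqrt{p\kappa}\,\delta\,\omega(\delta)$. Finally, $\|(g_0,A)\|\le\sqrt2\|\beta\|/\delta^2$. ∎

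Designs that are far from poised can be equally good.

**Example 3.1.** Let $l\ge2$ and $N^{-a}\le s\le\delta/4$. Set $u_0=0$ and $u_i=\delta e_i/2$ for $i=1,\dots,l$. Let $S$ consist of all points $u_i$ and $u_i+se_j$.

On $S$ we have $|y_1y_2|/\delta^2\le(s/\delta)\|Z(y)\|$. So the condition number is at least $\delta^2/(ps^2)$ for all weights.

Now suppose that $J(0,g,A)\le1$. The pair $\{u_i,u_i+se_j\}$ gives $|g_{u_i}^Te_j+sA_{jj}/2|\le2\omega(s)$, and hence $\|g_{u_i}-g_0\|\le C\omega(s)$. The pair $\{0,u_i\}$ then gives $\|Au_i\|\le C\omega(\delta)$. These inequalities bound $A$ and then $g_0$. Thus $\Gamma\le C\omega(\delta)/\delta$, with $C$ independent of $s$.

#### 3.2.2 Sample sizes

No placement of the points improves on the order in Lemma 3.10.

**Corollary 3.11.** Let $\delta\le1/2$ and $\delta\le t\le1$. For every design in $B(\delta)$, with any number of points, the conclusion of Theorem 3.3(2) holds with the bound

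$$c\left(t+\min\left\{1,\sqrt{\frac{\log N}{N\delta}}\right\}\right),$$

where $c$ and $N_0$ depend only on $l$ and $\mathcal X$. For fixed $\kappa$, Algorithm 2 attains this order over $\mathcal P(t)$ on every $\kappa$-poised design satisfying A 3.

**Proof.** Apply Lemma 3.7 with $q(y)=\omega(\delta)y_1^2/(4\delta)$ and the single bump $-q\,\chi(\cdot/(2\delta))$. The last statement follows from (2) and Lemma 3.10. ∎

Suppose that A 2 holds and $\nabla^2f$ is Lipschitz. With $t=\delta$, such designs give a Hessian error of order $\delta$ once $N/\log N\ge\delta^{-3}$. This order of sample size is also necessary over $\mathcal P(\delta)$. A variance bound that uses only the Lipschitz continuity of $F$ gives a sampling error of order $1/(\delta\sqrt N)$, and therefore asks for $N$ of order $\delta^{-4}$.

#### 3.2.3 Weights

Under the weight conditions of [S], neither blocks nor pairs are needed. Given positive weights, the fit of [S] minimizes

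$$\sum_{y\in S_n}w_y\Big(\hat f(x_n+y,N_n)-\hat f(x_n,N_n)-g^Ty-\tfrac12y^TAy\Big)^2.\tag{7}$$

Let $W_n^I$ and $W_n^O$ be the sums of $w_yZ(y)Z(y)^T$ over $\|y\|\le\delta_n$ and $\|y\|>\delta_n$ respectively, with $Z$ scaled by $\delta_n$.

**Theorem 3.12.** Let A 2 hold and let $a\ge1$. Almost surely, the error of the fit (7) tends to zero for all sequences of iterates in $\mathcal X$, designs, weights and sample sizes $N_n\ge3$ that satisfy the following assumptions.

**A 4.** The designs lie in a common bounded set, and the nonzero points of $S_n$ have length at least $N_n^{-a}$. The condition numbers of $W_n^I$ are bounded, and $\operatorname{tr}W_n^O/\operatorname{tr}W_n^I\to0$.

**A 5.** We have $\delta_n\to0$ and $N_n\delta_n/\log N_n\to\infty$.

No bound on the number of design points is required.

**Proof.** It suffices to treat designs in $B(r)$ for a fixed integer $r$. Constants may now depend on the problem and on $r$. Take an $h$-net of $\mathcal X+B(r)$ with $h=N^{-2a-1}/4$ and polynomially many points.

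For net points $z,z'$ at distance $d>0$, let $U=D(z,z')/d$, with $D$ as in Lemma 3.5. Then $|U|\le2K$ and $\mathbb EU^2\le2KLd$. Apply Bernstein's inequality, a union bound and the Borel–Cantelli lemma. Almost surely, for all large $N$, every such $U$ has sample mean within $C(\sqrt{\eta d}+\eta)$ of its expectation. Likewise, at every net point the sample mean of $G$ is within $C\sqrt\eta$ of $\nabla f$.

Write $e=\hat f(\cdot,N)-f$, and round to the net as in the proof of Theorem 3.3. For each $x\in\mathcal X$ we obtain a vector $\gamma$ with $\|\gamma\|\le C\sqrt\eta$ and

$$|e(x+y)-e(x)-\gamma^Ty|\le C\|y\|\big(\sqrt{\eta\|y\|}+\eta\big)\quad\text{for }N^{-a}\le\|y\|\le r.$$

Here the rounding error $8Kh$ is at most $2K\eta\|y\|$.

We now drop the index $n$. By A 5, $N\to\infty$ and $\eta/\delta\to0$. Let $\rho(y)$ be the residual in (7) at $(\nabla f(x)+\gamma,\nabla^2f(x))$. Since $\delta^2\|Z(y)\|\ge\max\{\delta\|y\|,\|y\|^2/\sqrt2\}$, Taylor's formula gives

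$$|\rho(y)|\le\begin{cases}\alpha\,\delta^2\|Z(y)\|,&\|y\|\le\delta,\\ C\delta^2\|Z(y)\|,&\|y\|>\delta,\end{cases}\qquad\alpha:=\tau(\delta)+C\big(\sqrt{\eta/\delta}+\eta/\delta\big)\to0.$$

For the minimizer $(\hat g,\hat H)$, set $\beta=\big(\delta(\hat g-\nabla f(x)-\gamma),\ \delta^2(\hat H-\nabla^2f(x))/\sqrt2\big)$. The normal equations read $(W^I+W^O)\beta=\sum_yw_y\rho(y)Z(y)$. Hence

$$\|\beta\|\le\delta^2\,\frac{\alpha\operatorname{tr}W^I+C\operatorname{tr}W^O}{\lambda_{\min}(W^I)}=o(\delta^2)$$

by A 4. Since $\gamma\to0$, both errors tend to zero. ∎

The growth condition in A 5 is needed even for a single news-vendor problem.

**Example 3.2.** Let $l=1$ and $\mathcal X=[1,2]$. Let $N_n\to\infty$ and $\delta_n$ be deterministic, and use poised designs in $B(\delta_n)$. If $N_n\delta_n/\log N_n$ does not tend to infinity, then $\delta_n\le b\eta$ along a subsequence, for some constant $b\ge1$. In Example 1.1, choose a density equal to $1/(4b)$ on $\mathcal X$.

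The set $\mathcal X$ contains $\lfloor1/(2b\eta)\rfloor$ disjoint open intervals of length $2b\eta$. Each contains no sample point with probability $(1-\eta/2)^N\sim N^{-1/2}$. So the expected number of empty intervals tends to infinity. The corresponding indicators are pairwise negatively correlated, and Chebyshev's inequality shows that an empty interval exists with probability tending to one.

Take its midpoint as the iterate. The sample average is affine on the design, so (7) returns the Hessian $0$, whereas $f''=1/(4b)$.
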